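# A Short Lyapunov Analysis of Distributed Optimal Output Consensus Control with an Expanding Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ma, Liang and Hong proposed a protocol that steers the outputs of heterogeneous linear agents to the minimizer of a sum of costs over a compact convex safety zone. We give a short proof of their convergence theorem by adding four elementary dissipation inequalities. As in their work, the graph is undirected and connected, the costs are strongly convex with Lipschitz gradients, the consensus gain is large, and the time-scale parameter is small. No curvature bound, second derivative of the costs, or small-gain theorem is needed. Our explicit parameter range contains theirs, once their Lyapunov equation is read as a normalized inequality. One further term proves safety for agents that start at rest in the initial constraint set, provided that the set expands slowly and the time-scale parameter is small enough. Our slowness condition replaces their condition on the moving minimizer, which we show to be insufficient.

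## I. INTRODUCTION

In distributed optimal consensus, a network of agents must agree on the minimizer of a sum of private costs by communicating only with neighbors. This paper concerns the version studied by Ma, Liang and Hong [1], where the agents have linear dynamics and their outputs must stay in a convex set. For agents without such dynamics, classical solutions include subgradient methods [2] and continuous-time projected algorithms [3].

Agent dynamics are commonly handled by letting an optimization algorithm generate a reference for a local tracking controller [4]. When the gradients are measured at the outputs, these two layers form a feedback loop. The authors of [5] analyzed such a loop by a small-gain argument, while [6] used time-scale separation for a centralized projected controller.

Safety imposes a further requirement, since a feasible reference can produce an infeasible transient. Reference governors [7] compare the tracking energy with the distance to the boundary, and [8] recently combined this idea with a distributed safe gradient flow. The protocol of [1] instead projects the reference onto a set that expands toward the safety zone.

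The difficulty in [1] lies in the convergence proof, which is the only one we know for this protocol. It follows the minimizer over the moving set, differentiates the projection using tangent spaces and a curvature bound, treats boundary and interior points separately, and ends with a small-gain theorem. We compare the trajectory with the fixed final optimum and regard the expansion as a vanishing input. The contributions are as follows.

1) Under Assumptions 2.1–2.3 and conditions C1–C2 below, we prove convergence for every step size $\alpha>0$ and gradient-tracking gain $k_2>0$, subject to one lower bound on the consensus gain $k_1$ and one upper bound on the time-scale parameter $\beta$. This contains the main theorem [1, Theorem 4.1], read as in Remark 3.1.

2) By adding one term to the same Lyapunov function, we prove safety for agents that start at rest in the initial set, under a slow-expansion condition and for small $\beta$. This is a corrected form of [1, Theorem 5.1], whose conditions on the expanding set do not suffice.

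The individual tools are known. The function $V_1$ below, and its use with firm nonexpansiveness, come from projection dynamics [9], [10, Lemmas 2.4 and 5.1]. Subtracting the local gradient from the tracking variable is standard; see [11] for a dissipativity analysis in such coordinates. The function $V_2$ is of the kind used for integral consensus [12], and $V_4$ is the usual plant energy of time-scale arguments [6]. What is new is their combination for this protocol.

Sections II and III state the problem and the protocol. Sections IV and V treat convergence and safety. Section VI presents the counterexample, and Section VII concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, and $\|x\|_Q^2=x^TQx$. The projection onto a closed convex set $S$ is $P_S$, and $\mathcal B(r)$ is the closed ball of radius $r$ about the origin. Dropping an agent index stacks vectors and forms block diagonal matrices. Theorem and equation numbers from [1] refer to its January 2024 arXiv version.

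## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Graph theory

The $N\ge2$ agents communicate over a connected undirected graph with adjacency matrix $[a_{ij}]$ and Laplacian $\mathcal L_{\mathcal G}$. Let $\lambda_2$ be the least positive eigenvalue of $\mathcal L_{\mathcal G}$, and put
$$\mathcal L=\mathcal L_{\mathcal G}\otimes I_p,\qquad J=\tfrac1N\mathbf 1_N\mathbf 1_N^T\otimes I_p .$$
Then $J\mathcal L=0$ and $\mathcal L\succeq\lambda_2(I-J)$. The pseudoinverse $\mathcal L^+$ satisfies $\mathcal L\mathcal L^+=I-J$.

### B. Projection

We use the following textbook facts [13].

**Lemma 2.1.** *Let $S\subseteq\mathbb R^p$ be nonempty, closed and convex, and let $\varphi,\psi\in\mathbb R^p$.*

*(a) $P_S\varphi$ is the unique point of $S$ with $\langle\varphi-P_S\varphi,m-P_S\varphi\rangle\le0$ for all $m\in S$. Consequently,*
$$\|m-P_S\varphi\|^2\le\|\varphi-m\|^2-\|\varphi-P_S\varphi\|^2,\qquad m\in S.\tag{1}$$

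*(b) $\langle P_S\varphi-P_S\psi,\varphi-\psi\rangle\ge\|P_S\varphi-P_S\psi\|^2$. In particular, $P_S$ is 1-Lipschitz.*

*(c) $\|\varphi-P_S\varphi\|^2$ is continuously differentiable in $\varphi$, with gradient $2(\varphi-P_S\varphi)$.*

### C. Problem formulation

Agent $i$ has a cost $f_i:\mathbb R^p\to\mathbb R$ and dynamics
$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathbb R^p,\qquad x_i\in\mathbb R^{n_i}.\tag{2}$$
Given a safety zone $\Omega\subset\mathbb R^p$, there are two objectives.

- **O1 (Safety):** $y_i(t)\in\Omega$ for all $i$ and $t\ge0$.
- **O2 (Optimality):** every $y_i(t)$ tends to the minimizer $y^*$ of $\sum_if_i$ over $\Omega$.

**Assumption 2.1.** Each $\nabla f_i$ is $\sigma_i$-strongly monotone and $L_i$-Lipschitz on $\mathbb R^p$, with $\sigma_i>0$.

**Assumption 2.2.** $\Omega$ is compact and convex, with nonempty interior.

**Assumption 2.3.** Each $(A_i,B_i)$ is stabilizable, and $\begin{bmatrix}A_i&B_i\\C_i&0\end{bmatrix}$ has rank $n_i+p$.

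These assumptions follow from those of [1]. We write
$$\sigma=\tfrac1N\textstyle\sum_i\sigma_i,\qquad L=\max_iL_i,\qquad\kappa=L/\sigma\ge1 .$$

## III. DISTRIBUTED PROTOCOL BASED ON EXPANDING SET PROJECTION

The protocol of [1] is
$$\begin{aligned}
\dot z_i&=\frac{k_2}{\beta}\sum_ja_{ij}(z_j-z_i)+\frac{d}{dt}\nabla f_i(y_i),\qquad z_i(0)=\nabla f_i(y_i(0)),\\
\dot\eta_i&=\beta\Big(k_1\sum_ja_{ij}(\eta_j-\eta_i)+s_i-\eta_i-\alpha z_i\Big),\\
s_i&=P_{\bar\Omega(t)}\eta_i,\qquad u_i=K_{1i}x_i+K_{2i}s_i .
\end{aligned}\tag{3}$$
Its parameters are chosen as follows.

- $H_i=A_i+B_iK_{1i}$ is Hurwitz, and $K_{2i}=\Psi_i-K_{1i}\Pi_i$. Here $(\Pi_i,\Psi_i)$ is any solution of $A_i\Pi_i+B_i\Psi_i=0$, $C_i\Pi_i=I_p$, which exists by the rank condition. Thus
$$\dot x=H(x-\Pi s).\tag{4}$$
- The number $c>0$ and the matrices $Q_i\succ0$ satisfy
$$H_i^TQ_i+Q_iH_i\preceq-cQ_i,\qquad Q_i\succeq C_i^TC_i.\tag{5}$$
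Such $Q_i$ exist whenever all $H_i+\frac c2I$ are Hurwitz. Put $D=\max_i\|Q_i\|\|\Pi_i\|^2$. Since $\Pi_i^TQ_i\Pi_i\succeq I_p$, we have $D\ge1$.
- The gains $\alpha,k_2>0$ are arbitrary. With $\omega=2+\alpha^2L^2$, the other two satisfy
$$k_1\lambda_2\ge\frac{5\alpha L^2}{\sigma},\qquad 0<\beta\le\frac{c}{20\kappa\sqrt{\omega D}}.\tag{6}$$

The nonempty closed convex sets $\bar\Omega(t)$ satisfy two conditions.

- **C1:** $\bar\Omega(t_1)\subseteq\bar\Omega(t_2)\subseteq\Omega$ for $t_1\le t_2$.
- **C2:** $\bar\Omega(t)\to\Omega$, that is, $d(t):=\max_{y\in\Omega}\operatorname{dist}(y,\bar\Omega(t))\to0$.

**Remark 3.1.** In [1], $C_i=[I_p,0]$, and the role of $Q_i$ is played by a matrix $P_i$ defined by equality in the first relation of (5). Since $H_i+\frac c2I$ is Hurwitz there, that equation has only the zero solution, so we read it as an inequality. It also leaves the scale of $P_i$ open. Appendix III of [1] uses $\|\tilde x\|^2$ in place of $\sum_i\tilde x_i^TP_i\tilde x_i$, and we accordingly normalize $P_i\succeq I$. Then $Q_i=P_i$ satisfies (5).

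**Remark 3.2.** In the variables $x_i$, $\eta_i$ and $z_i-\nabla f_i(y_i)$, the closed loop is globally Lipschitz in the state. It is measurable in $t$, because (1) and C1 make $t\mapsto P_{\bar\Omega(t)}\varphi$ continuous wherever the monotone function $\operatorname{dist}(\varphi,\bar\Omega(t))$ is. Hence there is a unique locally absolutely continuous solution on $[0,\infty)$. Differential relations below hold almost everywhere.

## IV. CONVERGENCE ANALYSIS VIA DISSIPATION INEQUALITIES

A prime denotes $\beta^{-1}d/dt$. Let $P$ apply $P_\Omega$ to each block, let $g(y)$ stack the gradients $\nabla f_i(y_i)$, and put $M=I+k_1\mathcal L$. Define the constant vectors
$$\boldsymbol y^*=\mathbf 1_N\otimes y^*,\qquad z^*=Jg(\boldsymbol y^*),\qquad\eta^*=\boldsymbol y^*-\alpha z^* .$$
Optimality of $y^*$ and Lemma 2.1(a) give $P\eta^*=\boldsymbol y^*$. The error variables are
$$\begin{gathered}
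\hat\eta=\eta-\eta^*,\qquad q=P\eta-\boldsymbol y^*,\qquad\xi=x-\Pi P\eta,\qquad\delta=s-P\eta,\\
\hat z=(z-z^*)/L,\qquad\hat g=(g(y)-g(\boldsymbol y^*))/L,\qquad w=\hat z-\hat g .
\end{gathered}$$
The expanding set enters only through $\delta$. We have
$$y-\boldsymbol y^*=q+C\xi,\qquad\|q\|\le\|\hat\eta\|,\qquad\|C\xi\|\le\|\xi\|_Q,\tag{7}$$
and (3) becomes
$$\eta'=-M\hat\eta+q-\alpha L\hat z+\delta,\qquad w'=-\frac{k_2}{\beta^2}\mathcal L\hat z .\tag{8}$$
Moreover $Jw\equiv0$, since $Jw(0)=0$ and $J\mathcal L=0$.

Consider the four nonnegative functions
$$\begin{aligned}
V_1&=\frac{\|\eta-\boldsymbol y^*\|^2-\|\eta-P\eta\|^2}{\alpha\sigma},&V_2&=\frac{\beta^2}{k_2}\langle w,\mathcal L^+w\rangle,\\
V_3&=\frac1\omega\langle\hat\eta,M\hat\eta\rangle,&V_4&=\frac{2\beta}{c}\|\xi\|_Q^2 .
\end{aligned}$$

**Lemma 4.1.** *Suppose that Assumptions 2.1–2.3, C1 and the first inequality in (6) hold. Put $\varepsilon=2\beta\sqrt D/c$ and $h=2\|Q^{1/2}H\Pi\|/c$. Then $V_1\le\|\hat\eta\|^2/(\alpha\sigma)$, and*
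$$V_1'\le-\|q\|^2+\tfrac15\|\hat z\|^2+3\kappa^2\|\xi\|_Q^2+3(\alpha\sigma)^{-2}\|\delta\|^2,\tag{9a}$$
$$V_2'\le-\|\hat z\|^2-\|w\|^2+2\|q\|^2+2\|\xi\|_Q^2,\tag{9b}$$
$$V_3'\le-\tfrac1\omega\big(\|\eta'\|^2+\|M\hat\eta\|^2\big)+\|q\|^2+\|\hat z\|^2+\|\delta\|^2,\tag{9c}$$
$$V_4'\le-\|\xi\|_Q^2+2\varepsilon^2\|\eta'\|^2+2h^2\|\delta\|^2.\tag{9d}$$

*Proof:* See Appendix I. ∎

Set
$$\rho=\min\Big\{\frac{\alpha\sigma}{6\omega},\frac{k_2\lambda_2}{\beta^2}\Big\},\qquad\Gamma=\frac{15}{(\alpha\sigma)^2}+1+50\kappa^2h^2 .$$
Since $\alpha\sigma\le\alpha L\le\omega$, we have $\rho<1$. We can now prove the main result.

**Theorem 4.1.** *Under Assumptions 2.1–2.3, C1, C2 and (6), the closed loop (2)–(3) satisfies $y_i(t)\to y^*$ for all $i$ and all initial values $x(0)$, $\eta(0)$.*

*Proof:* Let
$$V=5V_1+2V_2+V_3+25\kappa^2V_4 ,$$
and add the inequalities (9) with these weights. The terms in $\|q\|^2$ and $\|\hat z\|^2$ cancel. The coefficient of $\|\xi\|_Q^2$ is $4-10\kappa^2\le-6\kappa^2$, and (6) gives $50\kappa^2\varepsilon^2\le1/(2\omega)$. Hence
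$$V'\le-\tfrac1\omega\|M\hat\eta\|^2-2\|w\|^2-6\kappa^2\|\xi\|_Q^2-\tfrac1{2\omega}\|\eta'\|^2+\Gamma\|\delta\|^2 .$$
Using $M\succeq I$, $\alpha\sigma\le\omega$ and $\beta\le c/20$, we also have
$$5V_1+V_3\le\frac{6\|M\hat\eta\|^2}{\alpha\sigma},\qquad V_2\le\frac{\beta^2\|w\|^2}{k_2\lambda_2},\qquad25V_4\le6\|\xi\|_Q^2 .$$
Therefore
$$V'\le-\rho V-\tfrac1{2\omega}\|\eta'\|^2+\Gamma\|\delta\|^2.\tag{10}$$

It remains to bound $\delta$. For any $\varphi$, we have $\operatorname{dist}(\varphi,\bar\Omega(t))\le\operatorname{dist}(\varphi,\Omega)+d(t)$. Thus (1), with $S=\Omega$ and $m=P_{\bar\Omega(t)}\varphi$, yields
$$\|P_{\bar\Omega(t)}\varphi-P_\Omega\varphi\|^2\le d(t)\big(2\|\varphi-y^*\|+d(t)\big).\tag{11}$$
Take $\varphi=\eta_i$ and use $\|\hat\eta\|^2\le\omega V$. This gives $\Gamma\|\delta\|^2\le\theta(t)(1+V)$ for a function $\theta(t)\to0$. For large $t$, (10) then implies $V'\le-\frac\rho2V+\theta(t)$, so $V\to0$. Hence $\hat\eta\to0$ and $\xi\to0$, and (7) completes the proof. ∎

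**Corollary 4.1.** *With the reading in Remark 3.1, the parameter conditions (10), (11) and (16) of [1] imply our condition (6). Hence [1, Theorem 4.1] holds, and its curvature assumptions are not needed for convergence.*

*Proof:* See Appendix II. ∎

The same computation proves [1, Corollary 4.1].

**Corollary 4.2.** *Under Assumptions 2.1 and 2.2, consider (3) without the plant, with $y_i=s_i$ and $\bar\Omega(t)\equiv\Omega$. If $\alpha,\beta,k_2>0$ and $k_1\lambda_2\ge5\alpha L^2/\sigma$, then every $s_i$ converges exponentially to $y^*$.*

*Proof:* Inequalities (9a)–(9c) hold with $\xi=0$ and $\delta=0$. Thus $V=5V_1+2V_2+V_3$ satisfies $V'\le-\rho V$, and $\|s-\boldsymbol y^*\|^2\le\omega V$. ∎

**Remark 4.1.** The gain conditions of [1] force $\alpha<\sigma/(16L^2)$ and require $k_2$ to be large. Theorem 4.1 has neither restriction, and its bound on $\beta$ does not depend on $k_1$, $k_2$ or the graph. The sets may also have corners and may jump in time.

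## V. SAFETY ANALYSIS WITH A WEIGHTED TRACKING ENERGY

Safety requires control of the speed of expansion. We impose the following condition.

- **C4′:** There are $r,b>0$ and $0<v\le2\rho\beta/5$ such that, for all $t,t_1,t_2\ge0$ and $\varphi\in\mathbb R^p$,
$$\bar\Omega(t)+\mathcal B(re^{-vt})\subseteq\Omega,\qquad\|P_{\bar\Omega(t_1)}\varphi-P_{\bar\Omega(t_2)}\varphi\|\le b\,|e^{-vt_1}-e^{-vt_2}|.$$

Such sets exist for every safety zone and all interior initial outputs.

**Lemma 5.1.** *Under Assumption 2.2, translate $\Omega$ so that $\mathcal B(r_1)\subseteq\Omega\subseteq\mathcal B(r_2)$ with $r_1>0$. For $0<\theta_0<1$ and $0<v\le2\rho\beta/5$, the sets $\bar\Omega(t)=(1-\theta_0e^{-vt})\Omega$ satisfy C1, C2 and C4′ with $r=\theta_0r_1$ and $b=\theta_0r_2$. Any finite subset of $\operatorname{Int}(\Omega)$ lies in $\bar\Omega(0)$ when $\theta_0$ is small.*

*Proof:* See Appendix III. ∎

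**Theorem 5.1.** *In addition to the hypotheses of Theorem 4.1, assume C4′. Let the agents start at rest, with $x_i(0)=\Pi_iy_i(0)$ and $\eta_i(0)=y_i(0)\in\bar\Omega(0)$. If*
$$8\omega D\beta R\le cr^2,\qquad\text{where }R=V(0)+5(\Gamma+1)Nb^2/\rho,\tag{12}$$
*then $y_i(t)\in\Omega$ for all $t\ge0$, and $y_i(t)\to y^*$ exponentially. For fixed $r$, $b$, initial data and remaining gains, (12) holds for all sufficiently small $\beta$.*

*Proof:* Letting $t_2\to\infty$ in C4′ and using (11), we obtain $\|\delta\|^2\le Nb^2e^{-2vt}$. By C4′ and $v\le\beta$, the reference $s$ is locally absolutely continuous, with $\|s'\|\le\|\eta'\|+\sqrt N\,be^{-vt}$.

Put
$$W=\frac{c}{8\omega D\beta}\|x-\Pi s\|_Q^2 ,$$
so that $W(0)=0$. Apply the plant inequality (I.1) of Appendix I with $\varphi=s$, and divide it by $4\omega\varepsilon^2$. This gives
$$W'\le-\frac{c}{2\beta}W+\frac{\|s'\|^2}{4\omega}\le-\rho W+\frac{\|\eta'\|^2}{2\omega}+Nb^2e^{-2vt}.$$
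When this is added to (10), the terms in $\|\eta'\|^2$ cancel. Since $2v/\beta\le4\rho/5$, the function $U=e^{2vt}(V+W)$ satisfies
$$U'\le-\tfrac\rho5U+(\Gamma+1)Nb^2 .$$
Thus $U\le R$. In particular $V\le Re^{-2vt}$, which gives exponential convergence by (7). By (5) and (12),
$$\|y_i-s_i\|^2\le\frac{8\omega D\beta}{c}\,W\le r^2e^{-2vt}.$$
As $s_i\in\bar\Omega(t)$, the inclusion in C4′ gives $y_i\in\Omega$.

Finally, $V(0)$ and $1/\rho$ are nondecreasing in $\beta$. Hence $\beta R\to0$ as $\beta\to0$. ∎

**Remark 5.1.** The initial condition above is the one used in the safety proof of [1], which takes $\eta_i(0)=y_i(0)$ and zero initial tracking error. The rate $v$ chosen in [1] is admissible for small $\beta$ (Appendix II). However, C4′ is not the condition C4 of [1]. The latter asks that the gap between $\bar\Omega(t)$ and $\partial\Omega$ be comparable in all directions and at least a constant times $e^{-vt}$. It restricts the speed only through the minimizer $y^*(t)$ over $\bar\Omega(t)$. We do not prove safety under C4, because it can fail, as the next section shows.

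## VI. A COUNTEREXAMPLE

We construct sets satisfying conditions C1–C4 of [1], with constants independent of $\beta$, for which safety fails for every sufficiently small $\beta$. Fix $\alpha>0$, and let $v=O(\beta)$ be positive, as in [1].

Take identical planar double integrators with closed loop $\ddot y+\dot y+y=s$ and costs
$$f_i(y)=\tfrac12(y-y^*)^T\Lambda(y-y^*),\qquad\Lambda=\begin{bmatrix}1&2\\2&5\end{bmatrix},\qquad y^*=\big(\tfrac12,\tfrac12\big).$$
All agents start at rest with $y(0)=\eta(0)=(1,0)$. They remain identical, so for any $k_1,k_2$ each obeys
$$\eta'=s-\eta-\alpha\Lambda(y-y^*).$$
All our sets lie in $\mathcal B(2)$. Hence $s$, $y$, $\eta$ and $\eta'$ are bounded independently of $\beta$.

Let $\bar\Omega(t)=\mathcal B(1)$ for $t<t_0:=\tau/\beta$. On this interval $\dot s=O(\beta)$, so $y-s$ and $\dot y$ are $O(\beta)$. Also, $\eta$ and $s$ stay within $O(\tau)$ of $(1,0)$. The first component of $\eta'$ is therefore $\alpha/2+O(\tau+\beta)$. Fix a small $\tau>0$ and put $\mu=\alpha\tau/8\le1$. For all small $\beta$, we get $\|\eta(t_0)\|\ge1+2\mu$.

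Now take $\Omega=\mathcal B(1+\mu)$ and
$$\bar\Omega(t)=\mathcal B\big(1+\mu-0.1\mu e^{-v(t-t_0)}\big),\qquad t\ge t_0 .$$
These concentric discs expand to $\Omega$ and have bounded curvature. Their gap is the same in every direction and is at least $0.1\mu e^{-vt}$. Moreover $y^*(t)\equiv y^*$. Thus the conditions of [1] hold.

Put $n=\eta(t_0)/\|\eta(t_0)\|$. At time $t_0$ we have $y=n+O(\beta)$ and $\dot y=O(\beta)$. On $[t_0,t_0+4]$, the state $\eta$ moves by $O(\beta)$, so $s=(1+0.9\mu)n+O(\beta)$. The unit step response of the plant equals $1+e^{-\pi/\sqrt3}>1.16$ at time $2\pi/\sqrt3<4$. Consequently,
$$\big\langle y(t_0+2\pi/\sqrt3),n\big\rangle\ge1+1.044\mu-O(\beta)>1+\mu$$
for small $\beta$, and the output leaves $\Omega$. The strict inequality persists if the jump in radius is replaced by a sufficiently short smooth ramp.

## VII. CONCLUSION

For strongly convex costs with Lipschitz gradients on a connected undirected graph, convergence of the protocol of [1] follows from one weighted sum of four dissipation inequalities, under the gain condition (6). A fifth term gives safety for agents starting at rest, under C4′ and (12). A bound on the motion of the minimizer cannot replace the speed bound in C4′. Directed graphs and agent-dependent safety zones are not covered, since the proof uses a symmetric Laplacian and a common projection.

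## APPENDIX I. PROOF OF LEMMA 4.1

*Proof of (9a).* By Lemma 2.1(c), the gradient of $V_1$ in $\eta$ is $2q/(\alpha\sigma)$. Since $V_1$ vanishes at $\eta^*$ and $\|q\|\le\|\hat\eta\|$, integration along the segment from $\eta^*$ gives $V_1\le\|\hat\eta\|^2/(\alpha\sigma)$.

Write $\bar q=Jq$ and $\tilde q=q-\bar q$. Applying Lemma 2.1(b) at each vertex and along each edge gives
$$\langle q,M\hat\eta\rangle=\langle q,\hat\eta\rangle+k_1\sum_{i<j}a_{ij}\langle q_i-q_j,\eta_i-\eta_j\rangle\ge\|q\|^2+k_1\lambda_2\|\tilde q\|^2 .$$
All blocks of $\bar q$ are equal, so $\langle\bar q,g(\boldsymbol y^*+\bar q)-g(\boldsymbol y^*)\rangle\ge\sigma\|\bar q\|^2$. Also, $y-(\boldsymbol y^*+\bar q)=\tilde q+C\xi$ and $\langle\bar q,w\rangle=0$. Therefore
$$\langle q,\hat z\rangle=\langle\bar q,\hat g\rangle+\langle\tilde q,\hat z\rangle\ge\frac{\|\bar q\|^2}{\kappa}-\|\bar q\|\big(\|\tilde q\|+\|\xi\|_Q\big)-\|\tilde q\|\|\hat z\| .$$
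Insert these bounds into $V_1'=2\langle q,\eta'\rangle/(\alpha\sigma)$, using (8) and $k_1\lambda_2\ge5\alpha\sigma\kappa^2$:
$$V_1'\le-10\kappa^2\|\tilde q\|^2-2\|\bar q\|^2+2\kappa\|\bar q\|\|\tilde q\|+2\kappa\|\bar q\|\|\xi\|_Q+2\kappa\|\tilde q\|\|\hat z\|+\frac{2\|q\|\|\delta\|}{\alpha\sigma}.$$
By Young's inequality, the four products are at most, respectively,
$$\tfrac13\|\bar q\|^2+3\kappa^2\|\tilde q\|^2,\quad\tfrac13\|\bar q\|^2+3\kappa^2\|\xi\|_Q^2,\quad5\kappa^2\|\tilde q\|^2+\tfrac15\|\hat z\|^2,\quad\tfrac13\|q\|^2+\frac{3\|\delta\|^2}{(\alpha\sigma)^2}.$$
Since $\|q\|^2=\|\bar q\|^2+\|\tilde q\|^2$ and $\kappa\ge1$, (9a) follows.

*Proof of (9b).* By (8) and $\mathcal L\mathcal L^+w=w$,
$$V_2'=-2\langle w,\hat z\rangle=\|\hat g\|^2-\|\hat z\|^2-\|w\|^2 .$$
By (7), $\|\hat g\|^2\le2\|q\|^2+2\|\xi\|_Q^2$.

*Proof of (9c).* By (8),
$$\omega V_3'=2\langle M\hat\eta,\eta'\rangle=\|q-\alpha L\hat z+\delta\|^2-\|\eta'\|^2-\|M\hat\eta\|^2 .$$
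By Cauchy–Schwarz, the first square on the right is at most $\omega(\|q\|^2+\|\hat z\|^2+\|\delta\|^2)$.

*Proof of (9d).* Let $\varphi(t)\in\mathbb R^{Np}$ be locally absolutely continuous, and put $e=x-\Pi\varphi$. By (4), $\dot e=He-H\Pi(s-\varphi)-\beta\Pi\varphi'$. Hence (5) gives
$$\begin{aligned}\Big(\frac{2\beta}{c}\|e\|_Q^2\Big)'&\le-2\|e\|_Q^2+2\|e\|_Q\big(\varepsilon\|\varphi'\|+h\|s-\varphi\|\big)\\&\le-\|e\|_Q^2+\big(\varepsilon\|\varphi'\|+h\|s-\varphi\|\big)^2 .\end{aligned}\tag{I.1}$$
Take $\varphi=P\eta$. Then $e=\xi$, $s-\varphi=\delta$ and $\|\varphi'\|\le\|\eta'\|$, which proves (9d). ∎

## APPENDIX II. PROOF OF COROLLARY 4.1

The symbols $\beta_1(\alpha)$, $\beta_3(\alpha)$ and $\gamma$ with indices are those of [1], where $L_{\max}=L$, $D_{\max}=D$ and $\|C_i\|=1$. We need only the following consequences of their definitions:
$$\begin{gathered}
\beta_1(\alpha)\le\frac{\alpha\sigma}{4}-4\alpha^2L^2,\qquad\gamma_\eta\le\frac{\beta_1(\alpha)}2\le\frac{\alpha\sigma}{8},\\
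\gamma_\theta^{\tilde x}\ge\frac{N\beta_3(\alpha)}2\ge\frac{3\alpha L^2}{\sigma},\qquad\gamma_x^{\hat\eta}\ge\frac{2D}{c}(12+9\alpha^2L^2)\ge\frac{12\omega D}{c}.
\end{gathered}$$
The last inequality of [1, (11)] forces $\beta_1(\alpha)>0$, so $\alpha L^2/\sigma<1/16$. Condition [1, (10)] gives $k_1\lambda_2\ge3$. Together they imply the first inequality in (6). The last entry of [1, (16)] gives
$$\beta^2<\frac{c\,\gamma_\eta}{32\,\gamma_\theta^{\tilde x}\gamma_x^{\hat\eta}}\le\frac{c^2}{96^2\kappa^2\omega D},$$
which implies the second. ∎

For Remark 5.1, the rate in [1] is $v=\beta\gamma_\eta/4\le\beta\alpha\sigma/32$. Since $\alpha L<1/16$, we have $15\omega<32$. Thus $v\le\beta\alpha\sigma/(15\omega)$, which equals $2\rho\beta/5$ for small $\beta$.

## APPENDIX III. PROOF OF LEMMA 5.1

Conditions C1 and C2 are immediate. By convexity, $\theta\Omega+(1-\theta)\mathcal B(r_1)\subseteq\Omega$ for $0<\theta<1$, which gives the inclusion in C4′.

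For $\theta_1,\theta_2>0$, write $P_{\theta_j\Omega}\varphi=\theta_jm_j$ with $m_j\in\Omega$, and put $\Delta=\theta_2m_2-\theta_1m_1$. Lemma 2.1(a) gives
$$\langle\varphi-\theta_1m_1,m_2-m_1\rangle\le0,\qquad\langle\varphi-\theta_2m_2,m_1-m_2\rangle\le0 .$$
Their sum is $\langle\Delta,m_2-m_1\rangle\le0$. Hence
$$\|\Delta\|^2=\big\langle\Delta,\theta_1(m_2-m_1)+(\theta_2-\theta_1)m_2\big\rangle\le r_2|\theta_2-\theta_1|\,\|\Delta\| ,$$
which gives the second part of C4′. Finally, if $y\in\operatorname{Int}(\Omega)$, then $y/(1-\theta_0)\in\Omega$ for all small $\theta_0$. ∎
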